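# Batch Mode Active Learning for Minimax Estimation in Logistic Regression: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch must be chosen before its labels are seen, yet in logistic regression the Fisher information of an example depends on the unknown parameter. We study how much this can cost in the minimax sense. We assume a well-specified model in $d$ dimensions, an arbitrary pool of examples of norm at most one that may be labeled repeatedly, a parameter in a known convex set of radius $B$, and a fixed quadratic loss on the parameter. The usual plug-in design can lose a factor exponential in $B$. We construct a label-independent design that loses only $\mathrm{poly}(d)\exp(O((B^2\log d)^{1/3}))$ against the worst case of the locally optimal designs. With $r$ batches, the minimax label complexity is within $\mathrm{poly}(d,r)\exp(O((B^2\log d/r)^{1/3}))$ of the fully sequential one. This holds at equal accuracy for Euclidean error at most $1/3$ on a ball, and with the error multiplied by $4B$ in general. When $d$ exceeds a fixed power of $B$ and $r\log^2 d$ is at most a small multiple of $B^2$, the exponents are optimal up to constants: for one batch under Euclidean loss, and for $r$ batches under a loss on one coordinate.

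## 1. Introduction

Batch mode active learning saves rounds of labeling and retraining by requesting many labels at once. Hoi et al. (2006) proposed to choose the batch for logistic regression by minimizing $\mathrm{tr}(I_q^{-1}I_p)$, where $I_q$ and $I_p$ are the Fisher information matrices of the batch and of the pool. The motivation is that a well-chosen batch should do the work of many sequential queries.

One obstacle remains even if this objective is minimized exactly. The matrix $I_q$ is computed from the current model, while the labels come from the true one. If the two parameters are at distance $B$, an example that appears uncertain may carry only about $e^{-B}$ of its predicted information. A sequential learner can notice this and move to other examples, but a batch learner cannot. Hedging over a net of possible parameters costs a factor exponential in the dimension. It is therefore natural to expect that batching can cost $e^{\Theta(B)}$ in high dimensions.

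In this paper, we show that for minimax parameter estimation over a convex set, the exponent is $B^{2/3}$ up to a logarithmic factor. More precisely, for a fixed quadratic loss and repeatable labels, the cost of using $r$ batches is governed by

$$\gamma=\left(\frac{B^2\ln 2d}{r}\right)^{1/3}.\tag{1}$$

Our upper bounds hold on every pool. The lower bounds match them, up to a constant in the exponent, in the high-dimensional ranges listed in Theorem 3. We also show that the restriction to a fixed loss cannot be dropped.

The exponent has a short explanation. A design built for a model $\mathbf c$ needs only $d$ distinct examples. Either their true logits are all within $\gamma$ of the predicted ones, and the design loses at most $e^\gamma$, or one of them gives a perceptron step of size $\gamma$ toward the truth. There can be at most $B^2/\gamma^2$ such steps, each with $2d$ possibilities. One batch can prepare for all of these sequences at a cost of about $(2d)^{B^2/\gamma^2}$. Balancing the two costs gives (1) for $r=1$.

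Section 2 discusses earlier work. Section 3 defines the problem and states the results. Section 4 gives the algorithms, and Section 5 the lower bounds. Section 6 concludes.

## 2. Related Work

The Fisher information ratio was proposed for active learning by Zhang and Oles (2000) and adapted to batches by Hoi et al. (2006). Later methods improve its optimization and extend it to other models (Ash et al., 2021; Chen & Biros, 2023). They evaluate the information at an estimated parameter. Chaudhuri et al. (2015) showed that two stages attain the optimal rate up to lower-order terms. Their first stage is long when the information matrix of the pool is ill conditioned, and they ask whether a better procedure can shorten it. Factors exponential in the parameter norm also appear in batch classification (Gentile et al., 2022) and in designs for logistic bandits (Mason et al., 2022).

In statistics, a design tuned to one parameter value is called locally optimal (Chernoff, 1953). Minimax designs protect against a set of values (King & Wong, 2000; Atkinson & Woods, 2015). We know of no earlier bound on their loss that is subexponential in $B$ for arbitrary high-dimensional pools. For linear problems on convex symmetric sets, adaptation is known to help deterministic algorithms very little (Novak, 1996).

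The closest work in its choice of benchmark is that of Zhou et al. (2025). They also allow repeated labels and compete with the minimax label complexity for a given pool and convex parameter set. Their learner is sequential, and its label count is polynomial in the optimum. Our count is linear in the optimum and allows any number of batches. They measure error on label probabilities, so neither result implies the other.

We use barycentric spanners (Awerbuch & Kleinberg, 2008) and the perceptron argument (Novikoff, 1962). Enumerating the possible runs of a mistake-bounded learner is an idea from online learning (Ben-David et al., 2009). Our lower bounds use parity checks, additive secret sharing, and a round-by-round argument in the style of Nemirovski (1994).

## 3. A Framework for the Cost of Batching

Let the pool $D$ be a finite list of vectors in $\mathbb R^d$ with $\|\mathbf x\|\le1$, not all zero. Each request for $\mathbf x$ returns an independent label $y=\pm1$ with

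$$p(y|\mathbf x)=\frac1{1+\exp(-y\,\alpha^\top\mathbf x)}.$$

The parameter $\alpha$ lies in a known compact convex set $\Theta$. Every point of $\Theta$ is within distance $B\ge1$ of an initial model $\hat\alpha\in\Theta$. A *design* is a distribution $q$ on $D$. Its Fisher information is

$$I_q(\alpha)=\sum_{\mathbf x\in D}q(\mathbf x)\,w(\alpha^\top\mathbf x)\,\mathbf x\mathbf x^\top,\qquad w(z)=\frac{e^z}{(1+e^z)^2}.$$

We often use the elementary bounds

$$w(z')\ge e^{-|z-z'|}w(z),\qquad \tfrac14e^{-|z|}\le w(z)\le e^{-|z|}.\tag{2}$$

Fix a target matrix $W\succeq0$. The identity $W=I$ gives Euclidean error, and the second moment matrix of the pool gives mean squared logit error. With $p$ uniform on $D$, the choice $W=I_p(\hat\alpha)$ is the estimated target of Hoi et al. (2006). Define

$$V_1=\inf_q\sup_{\alpha\in\Theta}\mathrm{tr}(I_q(\alpha)^{-1}W),\qquad V_*=\sup_{\alpha\in\Theta}\inf_q\mathrm{tr}(I_q(\alpha)^{-1}W).$$

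For singular $I_q$, the trace is the limit obtained from $I_q+\delta I$ as $\delta\downarrow0$. Thus $V_1$ is the best guarantee of a single design, while $V_*$ is the guarantee of a designer who is told $\alpha$.

By (2), the plug-in design, which is optimal at $\hat\alpha$, guarantees $e^BV_*$. This is nearly tight. Take $d=1$, $W=1$, $D=\{1,1/B\}$, $\Theta=[-B,B]$ and $\hat\alpha=0$. The plug-in design uses only the example $1$ and has worst-case value at least $e^B$, whereas $V_*\le6B^2$.

**Theorem 1.** *Let $\gamma=(B^2\ln2d)^{1/3}$. For every $D$ and $\Theta$ as above, there is a design $q$ with the following property. For each $\alpha\in\Theta$, some $\mathbf c\in\Theta$ satisfies*

$$I_q(\alpha)\succeq\frac{I_{q'}(\mathbf c)}{8d^2e^{2\gamma}}\quad\text{for all designs }q'.$$

*Consequently, $V_1\le8d^2e^{2\gamma}V_*$ for every $W$.*

We next turn to finite samples. An *$r$-batch learner* submits $r$ lists of requests. Each list may depend on private randomness and on the labels of earlier lists. Write $\|\mathbf v\|_W=(\mathbf v^\top W\mathbf v)^{1/2}$. Let $N_r(\epsilon)$ be the least positive integer $N$ such that some $r$-batch learner, using at most $N$ labels, returns $\tilde\alpha$ with

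$$\Pr(\|\tilde\alpha-\alpha\|_W\le\epsilon)\ge0.9\quad\text{for every }\alpha\in\Theta.$$

Let $N_\infty(\epsilon)$ be the same quantity with no limit on the number of batches. Below, $C$ and $c_0$ denote positive absolute constants.

**Theorem 2.** *Let $\gamma$ be as in (1), and let $\Gamma=Crd^3e^{2\gamma}\ln(20dr(1+2\gamma))$.*

*(a) For every $D$, $\Theta$, $W$ and $\epsilon>0$, we have $N_r(4B\epsilon)\le\Gamma N_\infty(\epsilon)$.*

*(b) If $\Theta$ is a ball of radius $B$, $W=I$ and $0<\epsilon\le1/3$, then $N_r(\epsilon)\le\Gamma N_\infty(\epsilon)$.*

**Theorem 3.** *Let $B\ge C$ and $\Theta=\{\alpha:\|\alpha\|\le B\}$. In each case below, there is a pool such that*

$$N_\infty(\epsilon)\le d^C/\epsilon^2\ \text{ for all }0<\epsilon\le1,\qquad N_r(1/2)\ge e^{c_0\Delta}/10.$$

| Case | Target | Range | $\Delta$ |
|---|---|---|---|
| (a) | $W=I$ | $r=1$, $\ B^2\le d\le e^{B/4}$ | $(B^2\ln d)^{1/3}$ |
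| (b) | one coordinate | $d\ge B^5$, $\ r\ln^2d\le B^2$ | $(B^2\ln d/r)^{1/3}$ |
| (c) | $W=I$ | $d\ge C(Br)^{4/3}$, $\ r\le B^2/2$ | $(B^2/r)^{1/3}$ |

*In case (a), the same pool has $V_*\le d^C$ and $V_1\ge e^{c_0\Delta}/10$.*

When $r\ln^2d$ is at most a sufficiently small multiple of $B^2$, the exponential terms in cases (a) and (b) dominate all the polynomial factors. Case (a) then matches Theorems 1 and 2(b). Case (b), with $\epsilon=1/(8B)$, matches Theorem 2(a). The worst-case cost in these ranges is therefore $e^{\Theta(\gamma)}$.

The target must be fixed in advance. The following result is proved in the Appendix.

**Proposition 4.** *Suppose that $W$ is replaced by $I_p(\alpha)$ in both $V_1$ and $V_*$. For all large $m$, there are a pool in $\mathbb R^{m+2}$ and a convex $\Theta$ with $B=2m$ such that $V_1\ge1.3^mV_*$.*

## 4. Algorithms for Batch Selection

### 4.1. A Tree of Designs

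Fix $M\in[1,\infty]$. For a model $\mathbf c\in\Theta$, let

$$U(\mathbf c)=\{\mathbf x\in D:w(\mathbf c^\top\mathbf x)\ge1/M\}.$$

Every finite set of vectors contains a basis of its span in which each member has coefficients in $[-2,2]$, and such a basis can be found in polynomial time (Awerbuch & Kleinberg, 2008). Applying this to the weighted examples gives $S(\mathbf c)\subseteq U(\mathbf c)$, of size at most $d$, such that every $\mathbf x\in U(\mathbf c)$ satisfies

$$\sqrt{w(\mathbf c^\top\mathbf x)}\,\mathbf x=\sum_{\mathbf s\in S(\mathbf c)}\lambda_{\mathbf s}\sqrt{w(\mathbf c^\top\mathbf s)}\,\mathbf s,\qquad|\lambda_{\mathbf s}|\le2.\tag{3}$$

The *children* of $\mathbf c$ are the models $\Pi(\mathbf c+\sigma\gamma\mathbf s)$, where $\mathbf s\in S(\mathbf c)$, $\sigma=\pm1$, and $\Pi$ is Euclidean projection onto $\Theta$. Call the move to this child *valid* if $\sigma(\alpha-\mathbf c)^\top\mathbf s\ge\gamma$. Projection onto a convex set does not increase the distance to any of its points, so a valid move gives

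$$\|\alpha-\Pi(\mathbf c+\sigma\gamma\mathbf s)\|^2\le\|\alpha-\mathbf c\|^2-2\gamma^2+\gamma^2.\tag{4}$$

Hence a sequence of valid moves from $\hat\alpha$ has length at most $B^2/\gamma^2$.

Set $T=\lfloor\gamma/\ln2d\rfloor+1$. Let $\mathcal T(\mathbf c)$ be the tree rooted at $\mathbf c$ with depths $0,\dots,T-1$. By (1),

$$rT>B^2/\gamma^2,\qquad|\mathcal T(\mathbf c)|\le2(2d)^{T-1}\le2e^\gamma.\tag{5}$$

**Proof of Theorem 1.** Take $r=1$ and $M=\infty$, so that $U(\mathbf c)=D$. Let $q$ choose a uniform node $\mathbf c$ of $\mathcal T(\hat\alpha)$ and then a uniform member of $S(\mathbf c)$.

Given $\alpha$, make valid moves from $\hat\alpha$ for as long as possible. By (4) and (5), we stop at a node $\mathbf c$ of the tree. There, $|(\alpha-\mathbf c)^\top\mathbf s|<\gamma$ for all $\mathbf s\in S(\mathbf c)$. Put $A=\sum_{\mathbf s\in S(\mathbf c)}w(\mathbf c^\top\mathbf s)\mathbf s\mathbf s^\top$. Then (2) and (5) give $I_q(\alpha)\succeq A/(2de^{2\gamma})$.

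By (3) and Cauchy–Schwarz, $w(\mathbf c^\top\mathbf x)\mathbf x\mathbf x^\top\preceq4dA$ for every $\mathbf x\in D$. Averaging over $q'$ proves the matrix inequality. The bound on $V_1$ follows because inversion reverses the positive definite order. ∎

**Remark.** The sets $S(\mathbf c)$ favor uncertain and linearly diverse examples, as other Fisher methods do. The tree adds the examples that would become useful if those choices were misjudged. It need not be stored in order to sample from $q$. One draws a depth with probability proportional to its number of nodes, takes that many random perceptron steps with random labels, and returns a random member of the last set. Each draw takes at most $T$ spanner computations and projections.

### 4.2. Learning with $r$ Batches

With several batches, the labels tell us which branch to follow. Define

$$\phi(z)=2\arcsin\big((1+e^{-z})^{-1/2}\big),\qquad\text{so that}\quad\phi'(z)=\sqrt{w(z)}.$$

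Suppose that an example with logit $z$ is labeled $K$ times, and let $\hat z\in[-\infty,\infty]$ be the logit of the observed frequency. The Appendix verifies the standard bound

$$\Pr(|\phi(\hat z)-\phi(z)|>\eta)\le2e^{-K\eta^2/4}.\tag{6}$$

For finite $M$, the algorithm in Figure 1 uses

$$\eta=\frac{e^{-(\gamma+2)/2}}{4d\sqrt M},\qquad K=\lceil4\eta^{-2}\ln(20drT)\rceil.$$

> - **Initialize** $\mathbf c=\hat\alpha$.
> - **For** batch $1,\dots,r$:
>   - For every node $\mathbf c'$ of $\mathcal T(\mathbf c)$, request $K$ fresh labels of each member of $S(\mathbf c')$.
>   - **Repeat** $T$ times, using the empirical logits $\hat z_{\mathbf s}$ of the current node $\mathbf c$:
>     - If $\sigma(\hat z_{\mathbf s}-\mathbf c^\top\mathbf s)>\gamma+1$ for some $\mathbf s\in S(\mathbf c)$ and $\sigma=\pm1$, replace $\mathbf c$ by the corresponding child.
>     - Otherwise, **return** any $\tilde\alpha\in\Theta$ with $|\phi(\tilde\alpha^\top\mathbf s)-\phi(\hat z_{\mathbf s})|\le\eta$ for all $\mathbf s\in S(\mathbf c)$.
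>
> *Figure 1.* The $r$-batch algorithm. It returns $\hat\alpha$ if no such $\tilde\alpha$ exists or the batches run out.

**Lemma 5.** *The algorithm uses $O(rd^3e^{2\gamma}M\ln(20drT))$ labels. With probability at least $0.9$, it stops at a node $\mathbf c\in\Theta$ for which the error $\mathbf v=\tilde\alpha-\alpha$ satisfies*

$$w(\mathbf c^\top\mathbf x)\min\{1,(\mathbf v^\top\mathbf x)^2\}\le1/M\quad\text{for all }\mathbf x\in D.\tag{7}$$

**Proof.** By (5), the number of labels is at most $2rde^\gamma K$.

Whether a node is visited does not depend on its own labels, and at most $rT$ nodes are examined. By (6), with probability at least $0.9$, we have $|\phi(\hat z_{\mathbf s})-\phi(\alpha^\top\mathbf s)|\le\eta$ at all of them. Assume this event.

For $\mathbf s\in S(\mathbf c)$, let $J_{\mathbf s}$ be the interval of radius $\gamma+2$ around $\mathbf c^\top\mathbf s$. On this interval,

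$$\phi'\ge e^{-(\gamma+2)/2}\sqrt{w(\mathbf c^\top\mathbf s)}>\eta.\tag{8}$$

Thus $\phi$ increases by more than $\eta$ over each unit subinterval of $J_{\mathbf s}$. It follows that $\sigma(\hat z_{\mathbf s}-\mathbf c^\top\mathbf s)>\gamma+1$ implies $\sigma(\alpha-\mathbf c)^\top\mathbf s\ge\gamma$. Every move is therefore valid. By (4) and (5), the algorithm stops within $r$ batches.

At the final node, a feasible $\tilde\alpha$ exists because $\alpha$ is feasible. Each $\hat z_{\mathbf s}$ is within $\gamma+1$ of $\mathbf c^\top\mathbf s$, so both $\alpha^\top\mathbf s$ and $\tilde\alpha^\top\mathbf s$ lie in $J_{\mathbf s}$. Their $\phi$-values differ by at most $2\eta$. By (8),

$$\sqrt{w(\mathbf c^\top\mathbf s)}\,|\mathbf v^\top\mathbf s|\le2\eta e^{(\gamma+2)/2}=\frac1{2d\sqrt M}.$$

Now (3) gives (7) on $U(\mathbf c)$. Outside $U(\mathbf c)$, it holds because $w(\mathbf c^\top\mathbf x)<1/M$. ∎

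The final node may be far from $\alpha$. This does no harm, because a minimax sequential learner must also succeed near that node. We use Le Cam's two-point argument to make the comparison.

**Lemma 6.** *Let $N=N_\infty(\epsilon)<\infty$. Suppose that $\theta_1,\theta_2\in\Theta$ are within distance $1$ of $\mathbf c$, and that*

$$w(\mathbf c^\top\mathbf x)((\theta_1-\theta_2)^\top\mathbf x)^2\le1/(2N)\quad\text{for all }\mathbf x\in D.$$

*Then $\|\theta_1-\theta_2\|_W\le2\epsilon$.*

**Proof.** By Taylor's theorem, the Kullback–Leibler divergence between labels with logits $z$ and $z'$ is at most $\frac12(z-z')^2$ times the maximum of $w$ between them. By (2), each request therefore contributes at most $e/(4N)$ to the divergence between the runs of the optimal learner under $\theta_1$ and $\theta_2$. The chain rule and Pinsker's inequality bound their total variation distance by $\sqrt{e/8}<0.8$. The learner succeeds with probability at least $0.9$ in both runs, so the two sets of acceptable outputs intersect. ∎

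**Proof of Theorem 2.** Assume that $N=N_\infty(\epsilon)$ is finite, and work on the event of Lemma 5.

(a) Take $M=2N$, and put

$$\theta_1=\mathbf c+\frac{\tilde\alpha-\mathbf c}{2B},\qquad\theta_2=\mathbf c+\frac{\alpha-\mathbf c}{2B}.$$

Since $\Theta$ is convex with diameter at most $2B$, both points lie in $\Theta$ within distance $1$ of $\mathbf c$. Also $|(\theta_1-\theta_2)^\top\mathbf x|\le\min\{1,|\mathbf v^\top\mathbf x|\}$. By (7) and Lemma 6, $\|\mathbf v\|_W\le4B\epsilon$.

(b) Take $M=18N$, and suppose that $\|\mathbf v\|>\epsilon$. The vector $\mathbf v'=3\epsilon\mathbf v/\|\mathbf v\|$ satisfies $|\mathbf v'^\top\mathbf x|\le3\min\{1,|\mathbf v^\top\mathbf x|\}$. Let $\mathbf c'$ be the point nearest to $\mathbf c$ in the concentric ball of radius $B-1/2$. The points $\mathbf c'\pm\mathbf v'/2$ meet the conditions of Lemma 6 but are $3\epsilon$ apart, a contradiction. ∎

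## 5. Lower Bounds

To prove Theorem 3, we need pools on which a sequential learner succeeds throughout the ball, while a batch learner fails on a family of hard parameters.

### 5.1. Keys and Payloads

Each construction has a height $h\le B/2$, a coordinate vector $\mathbf e_0$, and the vector $\mathbf u_0=(2h/B)\mathbf e_0$. All hard parameters have $\alpha^\top\mathbf e_0=B/2$, and hence $\alpha^\top\mathbf u_0=h$.

A pool is described by *keys* $\mathbf g$ of norm at most $4$, each with a list of *payloads* $\mathbf y$ of norm at most $1$. For each key, the pool contains $\mathbf g/5$ and all the examples $(\mathbf g+\mathbf y/B)/5$. We use three facts.

- Call a key *open* if $|\alpha^\top\mathbf g|\le10$. Its examples have logits in $[-3,3]$. By subtracting two empirical logits, we can estimate $\alpha^\top\mathbf y$ within $\xi\le1$, with failure probability $\beta$, from $O(B^2\xi^{-2}\ln(2/\beta))$ labels.
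- Call a key *closed* if $|\alpha^\top\mathbf g|\ge h/16$. Each of its examples has label $\mathrm{sign}(\alpha^\top\mathbf g)$ except with probability at most $e^{(1-h/16)/5}\le2e^{-h/80}$. Its weight $w$ obeys the same bound.
- To *test* a key, label $\mathbf g/5$ a total of $O(\ln(2/\beta))$ times. Accept if the empirical logit lies in $[-3/2,3/2]$, and otherwise report its sign. With probability at least $1-\beta$, an accepted key is open, a key with $|\alpha^\top\mathbf g|\le5$ is accepted, and a reported sign is correct.

Keys will depend on a scalar $\tau$, which ranges over the multiples of $1/(4\lceil B\rceil)$ in a stated interval. In every family below, rounding a real $\tau$ to this grid changes $\alpha^\top\mathbf g$ by at most $1$. Since $B\le d$ in all cases, a bound polynomial in $d$ and $B$ is of the form $d^C$.

### 5.2. One Batch

**Proof of Theorem 3(a).** Set

$$n=\lfloor(d-1)/2\rfloor,\qquad k=\big\lfloor(B^2/(12\ln^2n))^{1/3}\big\rfloor,\qquad h=k\ln n.$$

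In the stated range, $k\ge1$, $2k+1\le\sqrt n$, $(2k+1)h^2\le B^2/4$ and $h=\Omega(\Delta)$. Choose distinct coordinate vectors $\mathbf e_0,\dots,\mathbf e_n,\mathbf f_1,\dots,\mathbf f_n$.

We need a $2k\times n$ matrix $G$ with $\|G\|_F\le1$ in which each column is at distance at least $1/(4n^2)$ from the span of any $k-1$ others. In a standard Gaussian matrix, each such distance is the norm of a $(k+1)$-dimensional standard Gaussian vector. It is below $1/(2n)$ with probability at most $(2n)^{-k-1}$, and there are at most $n^k$ distances. The Frobenius norm is at most $2n$ with probability at least $1/2$. Some matrix therefore meets both conditions, and dividing it by $2n$ gives $G$.

There are three kinds of keys, with $\tau\in[-1,1]$.

1. The zero key. Its payloads are all coordinate vectors other than the $\mathbf f_i$, together with the $2k$ checks $\sum_iG_{ji}\mathbf f_i$.
2. The keys $\mathbf e_i-\tau\mathbf u_0/2$ for $1\le i\le n$, with payload $\mathbf f_i$.
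3. The keys $\mathbf u_0/2-\tau\mathbf z$, where $\mathbf z=\frac1k\sum_{i\in Z}\pm\mathbf e_i$ for any $k$-subset $Z\subseteq\{1,\dots,n\}$ and any signs. Their payloads are all the $\mathbf f_i$.

*The adaptive learner.* Use the zero key to estimate each $\alpha^\top\mathbf e_i$, $0\le i\le n$, within $1$, and truncate the estimates to $[-B,B]$. Let $a$ be the resulting estimate of $\alpha^\top\mathbf u_0/2$. Call $i\ge1$ *large* if the estimate of $\alpha^\top\mathbf e_i$ exceeds $|a|$ in absolute value.

Suppose that at least $k$ indices are large. Form $\mathbf z$ from $k$ of them with their estimated signs. The estimate of $\alpha^\top\mathbf z$ exceeds $|a|$, so some $\tau\in[-1,1]$ makes the estimated value of $\alpha^\top(\mathbf u_0/2-\tau\mathbf z)$ zero. After rounding, this key has $|\alpha^\top\mathbf g|\le3$. It is open and gives access to every $\mathbf f_i$.

Otherwise, the same reasoning gives an open key of the second kind for each index that is not large. The remaining $\mathbf f_i$ number at most $k-1$. By the choice of $G$, each is a combination of the checks and the accessible $\mathbf f_{i'}$, with coefficients at most $4n^2$ in absolute value.

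In both cases, every coordinate vector is a combination, with polynomially bounded coefficients, of polynomially many examples whose logits lie in $[-3,3]$. Labeling these examples gives $N_\infty(\epsilon)\le d^C/\epsilon^2$. The uniform design on them gives $V_*\le d^C$.

*The hard parameters.* Let $J$ be a uniform $(2k+1)$-subset of $\{1,\dots,n\}$. There are only $2k$ checks, so some unit vector $\mathbf v_J\in\mathrm{span}\{\mathbf f_i:i\in J\}$ is orthogonal to all of them. Put

$$\alpha_J^\pm=\frac B2\mathbf e_0+h\sum_{i\in J}\mathbf e_i\pm\mathbf v_J\in\Theta.$$

Examples of the first kind, and of the second kind with $i\notin J$, are orthogonal to $\mathbf v_J$. Keys of the second kind with $i\in J$ are closed. A key of the third kind is closed unless $|Z\cap J|>k/4$. For a fixed key, this exception has probability at most

$$2^k\left(\frac{2k+1}n\right)^{k/4}\le2^kn^{-k/8}\le e^{-h/16},$$

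since $n$ is large. Each key has the same value under $\alpha_J^+$ and $\alpha_J^-$.

Hence, for any single batch of $N$ requests, the total variation distance between the labels under $\alpha_J^+$ and $\alpha_J^-$ is at most $3Ne^{-h/80}$ on average over $J$. Estimation within $1/2$ requires a distance of at least $0.8$. Thus $N\ge e^{h/80}/4$.

Likewise, for every design $q$, the average of $\mathbf v_J^\top I_q(\alpha_J^+)\mathbf v_J$ is at most $3e^{-h/80}$. Some $J$ therefore has $\mathrm{tr}(I_q(\alpha_J^+)^{-1})\ge e^{h/80}/3$. ∎

### 5.3. Several Batches

The preceding pool is solved in two batches. To delay the learner further, we hide a path in a tree.

**Proof of Theorem 3(b) and (c).** Let $n=\lfloor\sqrt d\rfloor$ in case (b) and $n=2$ in case (c). Set

$$L=\big\lfloor(B^2/(4r\ln^2n))^{1/3}\big\rfloor,\qquad H=rL,\qquad h=L\ln n.$$

Then $L\ge1$, $Hh^2\le B^2/4$ and $h=\Omega(\Delta)$.

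Take the complete $n$-ary tree of depth $H$, and write $\nu i$ for child $i$ of node $\nu$. Assign $\mathbf u_0$ to the root. Give each positive depth its own block of $m=\lceil1024H\ln n\rceil$ coordinates. In that block, assign to the nodes unit vectors $\mathbf u_\nu$ whose pairwise inner products are at most $1/16$ in absolute value. Normalized random sign vectors achieve this with positive probability, since each pair fails with probability at most $2e^{-m/512}$.

Add a coordinate $\mathbf e_*$. In case (b), take $W=\mathbf e_*\mathbf e_*^\top$ and add *mask* coordinates $\mathbf f_{t,i}$ for $0\le t<H$ and $2\le i\le n$. With $\zeta=1/(10d^2)$, define the *shares*

$$\mathbf y_{t,1}=\frac1n\Big(\zeta\mathbf e_*-\sum_{i\ge2}\mathbf f_{t,i}\Big),\qquad\mathbf y_{t,i}=\frac1n\mathbf f_{t,i}\quad(i\ge2).$$

The shares of each depth sum to $\zeta\mathbf e_*/n$. We have used at most $2+Hm+Hn$ coordinates. This is at most $d$, because $H\le d^{2/5}$ in case (b) and $H\le(Br)^{2/3}$ in case (c).

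Each key belongs to a node $\nu$.

| Kind | Node $\nu$ | Key | $\tau$ | Payloads |
|---|---|---|---|---|
| middle | not the root | $\mathbf u_\nu-\tau\mathbf u_0$ | $[\frac14,\frac34]$ | all coordinate vectors |
| leaf | leaf | $\mathbf u_0/2-\tau\mathbf u_\nu$ | $[0,1]$ | all coordinate vectors |
| drop, only in (b) | internal, depth $t$ | $\mathbf u_0/2-\tau(\mathbf u_\nu-\mathbf u_{\nu i})$, $\ i\le n$ | $[0,1]$ | $\mathbf y_{t,i}$ |
| balance, only in (c) | internal | $\mathbf u_0/4-\tau(\mathbf u_\nu-\mathbf u_{\nu1}-\mathbf u_{\nu2})$ | $[0,1]$ | all coordinate vectors |

*The sequential learner.* First test $\mathbf u_0/2$, which is a leaf key with $\tau=0$. If it is accepted, use it to estimate every coordinate. Otherwise, $\alpha^\top\mathbf u_0$ is nonzero and its sign is known. Put $\rho_\nu=\alpha^\top\mathbf u_\nu/\alpha^\top\mathbf u_0$. Descend from the root while maintaining $\rho_\nu\ge3/4$.

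At an internal node, test all middle keys of its children. If one is accepted, use it. If none is, then no child has $\rho_{\nu i}\in[1/4,3/4]$, and the reported signs show which children have $\rho_{\nu i}>3/4$. Move to such a child if there is one.

Otherwise, every child has $\rho_{\nu i}<1/4$. In case (b), $\rho_\nu-\rho_{\nu i}>1/2$ for all $i$. Each of the $n$ families of drop keys then has $\alpha^\top\mathbf g=0$ for some real $\tau\in[0,1]$, so testing finds an open key in each. Their shares together determine $\alpha^\top\mathbf e_*$. In case (c), $\rho_\nu-\rho_{\nu1}-\rho_{\nu2}>1/4$, so testing finds an open balance key. Finally, if the descent reaches a leaf, testing finds an open leaf key.

There are polynomially many tests, and all reconstruction coefficients are polynomially bounded. Hence $N_\infty(\epsilon)\le d^C/\epsilon^2$.

*The hard parameters.* Draw a uniform path $\nu_1,\dots,\nu_H$ from the root and an independent uniform sign $s$. Let

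$$\alpha=\frac B2\mathbf e_0+h\sum_{t=1}^H\mathbf u_{\nu_t}+s\,\mathbf e_*+\mathbf b.$$

In case (b), $\mathbf b$ has independent mask coordinates, uniform on $[-d^{-1/2},d^{-1/2}]$, and is zero elsewhere. In case (c), $\mathbf b=0$. Then $\|\alpha\|^2\le B^2/2+2\le B^2$.

Nodes on the path, including the root, have $\alpha^\top\mathbf u_\nu=h$. All other nodes have $|\alpha^\top\mathbf u_\nu|\le h/16$. Substituting into the table gives the following.

- Every middle key is closed. It is positive exactly when its node is on the path.
- Every balance key is closed and positive.
- A leaf key is closed and positive unless its node is on the path.
- A drop key is closed and positive unless $\nu$ is on the path and $\nu i$ is not. In that exceptional case, we call the key and its share *exposed*.

*An idealized run.* Fix an $r$-batch learner with budget $N$. In batch $j$, answer its requests as if every node of depth at least $jL$ were off the path. Exposed keys of depth less than $jL$ receive true labels. All other requests receive the sign given by the list above. In particular, leaf keys always receive $+1$.

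The answers in batch $j$ depend on the path only through its first $jL$ steps. This includes the exposed keys, whose logits involve only the blocks of $\nu$ and $\nu i$, the masks and $s$. Batch $j$ is therefore chosen independently of the steps after depth $(j-1)L$. Each of its nodes of depth at least $jL$ lies on the path with probability at most $n^{-L}=e^{-h}$.

Draw a true label for each request of the idealized run, reusing the answer where it is already true. The real and idealized runs coincide unless one of these labels differs from the answer given. This has probability at most

$$N(e^{-h}+2e^{-h/80})\le3Ne^{-h/80}.\tag{9}$$

Now condition on the path. The idealized run depends on $s$ only through the values of exposed shares. In case (c), there are none. In case (b), let $i$ be the index of the path's child at depth $t$, so that all shares except $\mathbf y_{t,i}$ are exposed. If $i=1$, the exposed values do not involve $s$. If $i\ge2$, then given the other masks, they reveal only $\zeta s-\mathbf b^\top\mathbf f_{t,i}$. The laws of this quantity for $s=\pm1$ have total variation distance $\zeta\sqrt d$. Over all depths, the distance is at most $H\zeta\sqrt d\le0.1$.

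The idealized learner thus identifies $s$ with probability at most $0.55$. An estimate with error at most $1/2$ identifies $s$. By (9), success probability $0.9$ requires $N\ge e^{h/80}/10$. ∎

## 6. Conclusion

We compared batch and sequential learners for minimax estimation in well-specified logistic regression, with a convex parameter set, a fixed quadratic loss and repeatable labels. Hedging Fisher designs along perceptron paths reduces the exponent in the cost of one batch from $B$ to $O((B^2\log d)^{1/3})$. With $r$ batches, the exponent falls by a further factor $r^{1/3}$. Both exponents are optimal up to constants in the ranges stated after Theorem 3. For Euclidean loss with several batches, our bounds on the exponent differ by a factor $(\log d)^{1/3}$. We have not treated pools in which each example can be labeled only once.

## Appendix

**Proof of (6).** Let $\pi$ and $\pi'$ be the probabilities with logits $z$ and $z'$, and put $\psi=\phi(z')-\phi(z)$. By Jensen's inequality,

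$$\mathrm{KL}(\pi'\|\pi)\ge-2\ln\Big(\sqrt{\pi\pi'}+\sqrt{(1-\pi)(1-\pi')}\Big)=-2\ln\cos(\psi/2)\ge\psi^2/4.$$

Apply the Chernoff bound $e^{-K\,\mathrm{KL}(\pi'\|\pi)}$ to each tail. ∎

**Proof of Proposition 4.** Use coordinates $\mathbf e_0,\dots,\mathbf e_m,\mathbf e_*$. Let $\Theta$ consist of the vectors $-2m\mathbf e_0+2\sqrt m\sum_{i\ge1}t_i\mathbf e_i$ with $t\in[-1,1]^m$. Its radius is $2m$. For $u\in\{\pm1\}^m$, put

$$\mathbf x_u=\tfrac12\Big(\mathbf e_0+m^{-1/2}\sum_{i\ge1}u_i\mathbf e_i+\mathbf e_*\Big).$$

Its logit is $-m+u^\top t\le0$. The pool contains all $\mathbf x_u$, all $\mathbf x_u/2$, and the vectors $\mathbf e_i/(2m)$ for $0\le i\le m$. Repeat the $\mathbf x_u$ equally often, so that the other examples have total mass at most $e^{-m}$ under $p$.

Since $\cosh t_i\le e^{|t_i|/2}$, we have $\mathrm{tr}\,I_p(\alpha)\le2e^{-m+\|t\|_1/2}$. Choose $u$ with $u^\top t=\|t\|_1$. The uniform design on $\mathbf x_u/2$ and the vectors $\mathbf e_i/(2m)$ has information at least $m^{-C}e^{(-m+\|t\|_1)/2}I$. Hence $V_*\le2m^Ce^{-m/2}$.

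Let $a_1=(1+e^{-2})/2$ and $a_2=(1+e^{-1})/2$. For a uniform vertex $t$, the mean weights of $\mathbf x_u$ and $\mathbf x_u/2$ are at most $a_1^m$ and $a_2^m$, respectively. For any design $q$, some vertex therefore has $\mathbf e_*^\top I_q(\alpha)\mathbf e_*\le a_2^m$. At every vertex, (2) gives $\mathbf e_*^\top I_p(\alpha)\mathbf e_*\ge a_1^m/32$. The trace $\mathrm{tr}(I_q^{-1}I_p)$ is at least the ratio of these two quadratic forms, so $V_1\ge(a_1/a_2)^m/32$. The claim follows from $e^{1/2}a_1/a_2>1.36$. ∎
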